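\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Qb}{\overline{\mathbb{Q}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
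\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Mer}{Mer}
\DeclareMathOperator{\Frac}{Frac}
\DeclareMathOperator{\ad}{ad}

\title{Optimal polynomialization and quadratization of\\ non-polynomial dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomialization and quadratization add variables to a system of ordinary differential equations so that its right-hand side becomes polynomial or quadratic. This paper studies how many variables are needed for analytic systems with inputs. We allow complex coefficients and arbitrary new variables that are holomorphic on some open subset of the domain.
The optimal order of polynomialization is $\tau$ or $\tau+1$, where $\tau$ is a transcendence degree attached to the system. No algorithm decides which value occurs, even if the right-hand side is a polynomial in the states and their exponentials.
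In contrast, the optimal order of quadratization is computable whenever it is finite, provided the system is given over the algebraic numbers together with the algebraic relations among its nonlinear terms.
For accessible systems, we show that the dimension of an optimal quadratization is polynomially equivalent to a complexity measure of the right-hand side. For accessible input-affine polynomial systems of polynomially bounded degree, this measure can be taken to be the arithmetic circuit size.
We also characterize the systems that admit each kind of lifting, and we quadratize in polynomial time every autonomous system with $n$ states and $s$ elementary operations, using $O((n+s)^3)$ new variables.
\end{abstract}

\section{Introduction}

Models in chemistry, mechanics and biology routinely contain exponentials, logarithms, fractional powers and quotients, while many computational methods require a polynomial or quadratic right-hand side. The gap is bridged by \emph{lifting}: functions of the state are adjoined as new variables until the equations take the required form. Quadratic liftings are used in projection-based model reduction~\cite{Gu,KW}, in learning reduced models from data~\cite{QKPW}, and in compiling functions into chemical reaction networks~\cite{HFS20,HFS21}. In each case the cost grows with the number of new variables, which is called the \emph{order} of the lifting.

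It has long been known that systems built from elementary functions can be made polynomial, and that polynomial systems can be made quadratic~\cite{Kerner,CPSW,Gu}. For polynomial systems, finding an optimal monomial quadratization is NP-hard~\cite{HFS20}. It can nevertheless be done in practice by the algorithm of~\cite{BP}, which Bychkov, Issan, Pogudin and Kramer~\cite{BIPK} extended to systems with inputs. Non-monomial variables can lower the order~\cite{Alauddin}. Non-polynomial systems are treated in two stages, polynomialization and then quadratization, with no guarantee on the final order~\cite{HFS21,BIPK}. This leaves three questions.
\begin{enumerate}
\item Can an optimal polynomialization be computed? This is the first open problem in the survey of Kramer and Pogudin~\cite[Section~5]{KP}, who ask it even for exponential and trigonometric nonlinearities.
\item Which non-polynomial systems can be quadratized, can an optimal quadratization be computed, and is there a fast construction? This is the first open challenge of~\cite[Section~8]{BIPK}.
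\item Which property of the right-hand side determines the optimal order?
\end{enumerate}

This paper makes four main contributions to these questions.
First, we show that the optimal order of polynomialization is $\tau$ or $\tau+1$ for a transcendence degree $\tau$, and that the choice between the two values is undecidable for systems with exponentials (Theorems~\ref{thm:poly} and~\ref{thm:undec}). Thus the first question has a negative answer, but one extra variable removes the obstruction.
Second, we characterize the quadratizable systems (Theorem~\ref{thm:exist}) and give a polynomial-time construction for elementary ones (Corollary~\ref{cor:fast}).
Third, for accessible systems we determine the optimal order of quadratization up to a polynomial (Theorem~\ref{thm:complexity}). For accessible input-affine polynomial systems of polynomially bounded degree, it is governed by the arithmetic circuit size of the right-hand side (Corollary~\ref{cor:circuit}).
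Fourth, we show that the optimal order of quadratization, when finite, can be computed exactly from a suitable presentation of the system (Theorem~\ref{thm:alg}).

Throughout, optimality refers to complex coefficients, as in~\cite{BIPK}, and to new variables that are holomorphic on \emph{some} open subset of the domain. Our lower bounds therefore apply to every more restrictive notion. The undecidability result and the polynomial-time construction also hold for real variables defined on the whole domain. The variables of Theorem~\ref{thm:poly} may have poles, and those of Theorem~\ref{thm:alg} are only known to exist locally.

The closest earlier work outside this line of research is in realization theory. Ohtsuka~\cite{Ohtsuka} characterized immersion into rational and polynomial systems by finite generation of a field of observables, and the existence statement in Theorem~\ref{thm:poly} is essentially his. The role of the transcendence degree in minimal \emph{rational} realizations is known from~\cite{Bart,NvS}. Other ingredients are credited where they are used.

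The paper is organized as follows. Section~\ref{sec:notation} fixes notation. Section~\ref{sec:poly} treats polynomialization and Section~\ref{sec:quad} treats quadratization. Section~\ref{sec:alg} presents the algorithms. Section~\ref{sec:app} applies the results to two models from~\cite{BIPK} and to the determinant and permanent. Section~\ref{sec:concl} concludes.

\section{Notation and background}\label{sec:notation}

We consider systems
\begin{equation}\label{eq:sys}
\dot\bx=\bff(\bx,\bu),
\end{equation}
with $n\geqslant1$ states $\bx$ and $r\geqslant 0$ inputs $\bu$. We write $\bz=(\bx,\bu)$ and $m=n+r$. The function $\bff$ is holomorphic on a domain (a nonempty connected open set) $U\subset\C^m$. Real-analytic systems are included by complexification. The field of meromorphic functions on $U$ is $\Mer(U)$; we identify it with a subfield of $\Mer(U')$ for every domain $U'\subset U$. For vector spaces $V,W$ of functions, $VW$ is the span of all products $vw$, and $V^2=VV$.

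The following definition is that of~\cite[Section~3.1]{BIPK}, with the new variables no longer required to be polynomials.

\begin{definition}[Polynomialization and quadratization]\label{def:lift}
A vector $\bw=\bw(\bx,\bu)$ of $\ell$ functions, holomorphic on a domain $U'\subset U$, is a \emph{polynomialization} of~\eqref{eq:sys} if there are polynomial vectors $\bq_1,\bq_2$ such that
\[
\dot\bx=\bq_1(\bx,\bw,\bu,\dot\bu),\qquad \dot\bw=\bq_2(\bx,\bw,\bu,\dot\bu)
\]
for every differentiable input and every solution with $(\bx,\bu)$ in $U'$. It is a \emph{quadratization} if $\bq_1,\bq_2$ can be chosen of total degree at most two. The number $\ell$ is the \emph{order}. The smallest orders of a polynomialization and of a quadratization are denoted by $\pi(\bff)$ and $\kappa(\bff)$, with the value $\infty$ if there is none.
\end{definition}

We associate with~\eqref{eq:sys} the derivations
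\[
D_0=\sum_{i=1}^n f_i\frac{\partial}{\partial x_i},\qquad D_j=\frac{\partial}{\partial u_j}\quad(1\leqslant j\leqslant r).
\]

\begin{lemma}\label{lem:reform}
Let $B=\C[\bz,\bw]$ and $V=\spn(1,\bz,\bw)$. Then $\bw$ is a polynomialization if and only if $D_jB\subset B$ for $0\leqslant j\leqslant r$. It is a quadratization if and only if $D_0V\subset V^2$ and $D_jV\subset V$ for $1\leqslant j\leqslant r$.
\end{lemma}

\begin{proof}
Along solutions, a function $a(\bz)$ satisfies $\dot a=D_0a+\sum_{j\geqslant1}\dot u_jD_ja$. The values of $\bz\in U'$ and $\dot\bu\in\C^r$ at a given time are arbitrary. Both claims follow by comparing coefficients of the monomials in $\dot\bu$.
\end{proof}

\section{Optimal polynomialization}\label{sec:poly}

Section~\ref{ss:tau} determines $\pi(\bff)$ up to one. Section~\ref{ss:undec} shows that no algorithm can do better.

\subsection{The optimal order up to one}\label{ss:tau}

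Let $K$ be the smallest subfield of $\Mer(U)$ that contains $\C(\bz)$ and is stable under $D_0,\dots,D_r$. Let $\tau=\tau(\bff)$ be its transcendence degree over $\C(\bz)$.

\begin{theorem}\label{thm:poly}
System~\eqref{eq:sys} has a polynomialization if and only if $\tau<\infty$. In this case $K$ is finitely generated over $\C$, and
\[
\tau\leqslant\pi(\bff)\leqslant\tau+1 .
\]
The upper bound is achieved by variables in $K$, which are meromorphic on all of $U$. If $\bw$ is a polynomialization of order $\tau$, then the entries of $\bz$ and $\bw$ are algebraically independent over $\C$.
\end{theorem}

In particular, every system with an algebraic right-hand side can be polynomialized with a single new variable. Before the proof, we check that both values occur.

\begin{example}
For $\dot x=e^{-x}+e^{-3x/2}$ the variable $e^{-x/2}$ suffices~\cite[Example~3]{KP}, so $\pi=\tau=1$. For $\dot x=\sin x$ we have $K=\C(x,e^{ix})$ and $\tau=1$. Suppose that one variable $w$ suffices. Then $B=\C[x,w]$ is a polynomial ring that contains $\sin x$. The functions $e^{\pm ix}$ lie in $\Frac B$ and are roots of $T^2\mp2i(\sin x)T-1$. Since $B$ is integrally closed, both lie in $B$. So $B$ has a nonconstant unit, which is impossible. Hence $\pi=2$.
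\end{example}

A primitive element and the inverse of a common denominator would give the bound $\tau+2$. The following elementary substitution merges these two variables.

\begin{lemma}\label{lem:one}
Let $R$ be a polynomial ring over $\C$ in finitely many variables, and let $F$ be a finite extension of $\Frac R$. For any finite set of $\C$-linear derivations of $F$, there is $w\in F$ such that $R[w]$ is stable under all of them.
\end{lemma}

\begin{proof}
Choose a primitive element $a$ of $F$, scaled so that its monic minimal polynomial $P$ has coefficients in $R$. Let $e=\deg P$. Since $F=(\Frac R)[a]$, there is a nonzero $h\in R$ such that the derivatives of $a$ and of the variables of $R$ all lie in $R[a,1/h]$. This ring is then stable. Put $w=a+1/h$. Taylor's formula gives
\[
0=h^{e-1}P\Bigl(w-\frac1h\Bigr)=\frac{(-1)^e}{h}+\sum_{i=0}^{e-1}\frac{(-1)^i}{i!}\,h^{e-1-i}P^{(i)}(w).
\]
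Therefore $1/h\in R[w]$, and so $R[w]=R[a,1/h]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
If $\bw$ is a polynomialization of order $\ell$, then $\C(\bz,\bw)$ is stable under all $D_j$, so it contains $K$. Hence $\tau\leqslant\ell$, and equality forces algebraic independence.

Conversely, let $\btheta=(\theta_1,\dots,\theta_\tau)$ be a transcendence basis of $K$ over $\C(\bz)$. Put $K_0=\C(\bz,\btheta)$, and let $K_1\subset K$ be generated over $K_0$ by $\bff$ and all $D_j\theta_i$. Then $K_1$ is finite over $K_0$ and $D_jK_0\subset K_1$. If $a\in K_1$ has minimal polynomial $P$ over $K_0$, then
\begin{equation}\label{eq:algder}
D_ja=-P^{D_j}(a)/P'(a)\in K_1,
\end{equation}
where $P^{D_j}$ is obtained by applying $D_j$ to the coefficients. Thus $K=K_1$. Lemma~\ref{lem:one} gives $w\in K$ such that $\C[\bz,\btheta,w]$ is stable. So $(\btheta,w)$ is a polynomialization on any domain that avoids its poles.
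\end{proof}

For a real system the same proof works over $\R$ and yields real variables. The value of $\tau$ is unchanged, because real functions that are linearly independent over $\R$ remain so over $\C$.

\subsection{Undecidability of the last variable}\label{ss:undec}

We use Denef's theorem~\cite{Denef}: no algorithm decides, given $g\in\mathbb Z[\xi,Y_1,\dots,Y_p]$, whether $g(\xi,\boldsymbol\eta)=0$ for some $\boldsymbol\eta\in\C[\xi]^p$.

\begin{theorem}\label{thm:undec}
Consider autonomous systems whose right-hand sides are polynomials with integer coefficients in the $x_i$ and the $e^{\pm x_i}$. No algorithm decides, given such a system and the number $\tau$, whether it has a polynomialization of order $\tau$. This remains true if the coefficients and the new variables must be real, and if in addition the new variables must be analytic on all of $\R^n$.
\end{theorem}

\begin{proof}
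Given $g$, take the states $\sigma,\xi,a,b,c_1,\dots,c_p,y_0,\dots,y_{p+2}$. Put $h=1+\sigma^2$ and
\[
E_j=e^{c_j},\qquad \alpha=e^a,\qquad \beta=e^{-a}(1+he^b),\qquad \gamma=e^b\,g(\xi,E_1,\dots,E_p).
\]
The system is
\begin{equation}\label{eq:undec}
\begin{gathered}
\dot\sigma=\dot\xi=\dot b=\dot c_1=\dots=\dot c_p=0,\qquad \dot a=1,\\
\dot y_0=\gamma,\qquad \dot y_j=E_j\ \ (1\leqslant j\leqslant p),\qquad \dot y_{p+1}=\alpha,\qquad \dot y_{p+2}=\beta .
\end{gathered}
\end{equation}
We have $D_0\alpha=\alpha$, $D_0\beta=-\beta$, $D_0E_j=0$, and
\begin{equation}\label{eq:key}
h\gamma=(\alpha\beta-1)\,g(\xi,\mathbf E).
\end{equation}
Since $e^b=(\alpha\beta-1)/h$, the field $K$ is generated over $\C(\bx)$ by $e^a$, $e^b$ and $\mathbf E$. So $\tau=p+2$. We show that order $\tau$ is attainable if and only if $g$ has a zero in $\C[\xi]^p$.

$\Leftarrow$: Let $\boldsymbol\eta_1+i\boldsymbol\eta_2$ be a zero, with $\boldsymbol\eta_1,\boldsymbol\eta_2\in\R[\xi]^p$. Put $\boldsymbol\eta=\boldsymbol\eta_1+\sigma\boldsymbol\eta_2$. The real polynomial $g(\xi,\boldsymbol\eta)$ vanishes at $\sigma=i$, so it is divisible by $h$. Define
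\[
\bw=(\mathbf E-\boldsymbol\eta)/h .
\]
Then $D_0\bw=0$ and $\mathbf E=\boldsymbol\eta+h\bw$. Also $g(\xi,\mathbf E)=h\,G(\sigma,\xi,\bw)$ for a real polynomial $G$. By~\eqref{eq:key}, $\gamma=(\alpha\beta-1)G$. Thus $(\bw,\alpha,\beta)$ is a real polynomialization of order $p+2$, analytic on $\R^n$.

$\Rightarrow$: Let $\bw$ be any polynomialization of order $\tau$. By Theorem~\ref{thm:poly}, $B=\C[\bx,\bw]$ is a polynomial ring. It contains the right-hand sides $\alpha,\beta,\gamma,\mathbf E$. The quotient $\bar B=B/(\sigma-i)$ is a polynomial ring in $\xi$ and further variables. Since $D_0\sigma=0$, the derivation $D_0$ acts on $\bar B$. By~\eqref{eq:key},
\[
(\bar\alpha\bar\beta-1)\,g(\xi,\bar{\mathbf E})=0\quad\text{in }\bar B .
\]
If $\bar\alpha\bar\beta=1$, then $\bar\alpha$ is a nonzero constant, which contradicts $D_0\bar\alpha=\bar\alpha$. Hence $g(\xi,\bar{\mathbf E})=0$. Setting all variables other than $\xi$ to zero gives a zero of $g$ in $\C[\xi]^p$.

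The first implication produces variables of the most restrictive kind, and the second allows the least restrictive kind. So all versions of the statement follow from Denef's theorem.
\end{proof}

\section{Optimal quadratization}\label{sec:quad}

A bound on the degree of the lifted system changes the problem: the order now reflects the complexity of $\bff$ as well as its transcendence. Section~\ref{ss:chain} defines this complexity and gives an upper bound. Section~\ref{ss:exist} settles existence, and Section~\ref{ss:lower} proves the converse bound.

\subsection{Chains and quadratizations of polynomial size}\label{ss:chain}

The following notion is a variant of Noetherian chains~\cite{GK}.

\begin{definition}[Chain]
A \emph{chain} of length $s$ on a domain $\Omega\subset\C^n$ is a vector $\bg=(g_1,\dots,g_s)$ of holomorphic functions such that $g_i=x_i$ for $i\leqslant n$ and
\[
dg_j=\sum_{k<j}J_{jk}\,dg_k\quad (n<j\leqslant s),\qquad J_{jk}\in\spn(1,g_1,\dots,g_s).
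\]
We set all other entries of the $s\times s$ matrix $J$ to zero.
\end{definition}

The differentials on the right must come earlier in the chain, but the coefficients $J_{jk}$ may involve later members.

\begin{example}[Elementary operations]\label{ex:elem}
Let $a,b\in\spn(1,\bg)$. To obtain one of the following functions in the span, it suffices to append the members shown:
\begin{gather*}
ab:\ (ab),\qquad e^a:\ (e^a),\qquad \sin a,\ \cos a:\ (\sin a,\cos a),\qquad b/a:\ (a^{-1},a^{-2},ba^{-1}),\\
\log a:\ (a^{-1},a^{-2},\log a),\qquad a^\lambda\ (\lambda\in\C):\ (a^{-1},a^{-2},a^\lambda,a^{\lambda}a^{-1}).
\end{gather*}
For instance, $d(a^{-1})=-a^{-2}\,da$ and $d(a^{-2})=2a^{-1}d(a^{-1})$. Linear combinations need no new member. Hence a straight-line program with $s$ such \emph{elementary operations} yields a chain of length at most $n+4s$. This chain lives on any domain where the divisors and the arguments of logarithms and non-polynomial powers do not vanish and the chosen branches are holomorphic.
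\end{example}

An \emph{input space} is a finite-dimensional space of entire functions of $\bu$ that contains $1,u_1,\dots,u_r$ and is closed under partial derivatives. Its elements are exponential polynomials, and any finitely many exponential polynomials lie in an input space.

\begin{definition}[Chain complexity]
We say that $\bff$ is an \emph{exponential polynomial in $\bu$} if, on some product domain $\Omega\times\Omega'\subset U$,
\begin{equation}\label{eq:rep}
\bff(\bx,\bu)=\sum_{k=1}^{\rho}\mu_k(\bu)\,\bff_k(\bx),
\end{equation}
where $\mu_1,\dots,\mu_\rho$ is a basis of an input space and the $\bff_k$ are holomorphic. If the entries of all $\bff_k$ lie in $\spn(1,\bg)$ for a chain $\bg$ of length $s$ on $\Omega$, we call~\eqref{eq:rep} a \emph{chain representation}. The \emph{chain complexity} $\chi(\bff)$ is the smallest value of $s+\rho$ over all chain representations, or $\infty$ if there is none.
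\end{definition}

\begin{proposition}\label{prop:upper}
A chain representation yields a quadratization of order at most $2\rho^2s^3$ whose variables are holomorphic on $\Omega\times\C^r$. The quadratic system can be written down with a number of arithmetic operations polynomial in $s$ and $\rho$, given the coefficients of $J$, of the $\bff_k$, and of the derivatives of the $\mu_k$. It is real if these data are real.
\end{proposition}

\begin{proof}
The matrix $J$ is strictly lower triangular. As in algorithmic differentiation~\cite{GW}, put
\[
G=(I-J)^{-1}=I+J+\dots+J^{s-1}.
\]
Let $\hat\bff_k$ be $\bff_k$ padded with zeros to length $s$, and let $\bv_k=(\partial\bg/\partial\bx)\,\bff_k$. The definition of a chain gives $\bv_k=J\bv_k+\hat\bff_k$, that is, $\bv_k=G\hat\bff_k$. Moreover, $D_0\bg=\sum_k\mu_k\bv_k$.

Let $\cG$ be the span of the entries of $G$; it contains $1$. Let $W$ be the span of the $\mu_l$ and of the entries of all $\mu_l\bv_k$. The entries of $D_0\bg$ lie in $W$. Hence so do the entries of $D_0J$ and of $D_0\hat\bff_k$. Since $D_0\mu_l=0$, we have
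\[
D_0G=G\,(D_0J)\,G,\qquad D_0(\mu_l\bv_k)=G\,(D_0J)\,(\mu_l\bv_k)+\mu_l\,G\,D_0\hat\bff_k .
\]
Therefore $D_0\cG\subset\cG\cG W$ and $D_0W\subset\cG WW$. The Leibniz rule gives
\[
D_0(\cG W)\subset\cG\cG WW=(\cG W)^2 .
\]
For $j\geqslant1$ we have $D_j\cG=0$ and $D_jW\subset W$. Finally, $1,u_j\in W$ and $D_0x_i\in W$. So $V=\spn(\bx)+\cG W$ satisfies the conditions of Lemma~\ref{lem:reform}.

As new variables we take the products of the listed generators of $\cG$ and $W$. There are at most $\bigl(1+\binom s2\bigr)\rho(1+\rho s)\leqslant2\rho^2s^3$ of them. The displayed formulas express each derivative by polynomially many products of these variables.
\end{proof}

An input-affine system has the form~\eqref{eq:rep} with $\rho=r+1$. Together with Example~\ref{ex:elem}, this gives the following.

\begin{corollary}\label{cor:fast}
Let $\dot\bx=\ba_0(\bx)+\sum_{j=1}^ru_j\ba_j(\bx)$, where the $\ba_j$ are computed by a straight-line program with $s$ elementary operations. Then a quadratization of order at most $2(r+1)^2(n+4s)^3$ can be constructed with polynomially many arithmetic operations. Its variables are defined wherever the program is. They are real for a real program, and polynomial if the program uses only $+,-,\times$.
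\end{corollary}

\subsection{Existence}\label{ss:exist}

We first show that a quadratization restricts the way in which the inputs enter.

\begin{lemma}\label{lem:input}
Let $\bw$ be a quadratization on $U'$. Discard linearly dependent variables, so that $\by=(1,\bz,\bw)$ is a basis of $V$, and let $N=\dim V$. Near any point $(\ba,\bc)\in U'$, the function $\bff$ has the form~\eqref{eq:rep} with $\rho\leqslant N^4+N$. The entries of the $\bff_k$ are linear combinations of products of two entries of $\by(\bx,\bc)$.
\end{lemma}

\begin{proof}
For $j\geqslant1$ we have $D_j\by=A_j\by$ with constant matrices $A_j$. They commute, because $D_1,\dots,D_r$ commute and the entries of $\by$ are linearly independent. Thus
\[
\by(\bx,\bu)=E(\bu)\,\by(\bx,\bc),\qquad E(\bu)=\exp\Bigl(\sum_j(u_j-c_j)A_j\Bigr).
\]
Since $D_jE=A_jE$, the functions $1,u_1,\dots,u_r$ and the products of two entries of $E$ span an input space. It remains to note that each $f_i=D_0x_i$ is a quadratic form in $\by$.
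\end{proof}

\begin{theorem}\label{thm:exist}
System~\eqref{eq:sys} has a quadratization if and only if $\tau<\infty$ and $\bff$ is an exponential polynomial in $\bu$.
\end{theorem}

\begin{proof}
$\Rightarrow$: This follows from Theorem~\ref{thm:poly} and Lemma~\ref{lem:input}.

$\Leftarrow$: We work on a polydisc on which~\eqref{eq:rep} holds. The field $K'=K(\mu_1,\dots,\mu_\rho)$ is finitely generated over $\C$ and stable under all $D_j$. Its subfield $L$ of functions that do not depend on $\bu$ is therefore finitely generated as well.

Put $X_k=\bff_k^\top\partial/\partial\bx$. We claim that $X_kL\subset L$. For $a\in L$ and every multi-index $\nu$,
\[
\sum_k(\partial_\bu^\nu\mu_k)\,X_ka=\partial_\bu^\nu D_0a\in K' .
\]
The $\mu_k$ are linearly independent analytic functions, so the matrix $(\partial_\bu^\nu\mu_k)_{\nu,k}$ has rank $\rho$. Its entries lie in $K'$. By Cramer's rule $X_ka\in K'$. This function does not depend on $\bu$, which proves the claim.

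Apply Lemma~\ref{lem:one} to $L$, with a transcendence basis extending $\bx$. We obtain a vector $\by(\bx)$, starting with $\bx$, such that $X_k\by=\bp_k(\by)$ for polynomial vectors $\bp_k$. Hence $\by$ solves
\[
\dot\by=\sum_k\mu_k(\bu)\,\bp_k(\by).
\]
This system has a chain representation by Example~\ref{ex:elem}, so it has a quadratization by Proposition~\ref{prop:upper}. Substituting $\by=\by(\bx)$ in its variables and adjoining the remaining entries of $\by$ gives a quadratization of~\eqref{eq:sys}.
\end{proof}

\begin{remark}[Second derivatives of the inputs always suffice]\label{rem:second}
Suppose only that $\tau<\infty$. Consider $\dot\bx=\bff(\bx,\bu)$, $\dot\bu=\bv$ as a system with states $\bz$ and input $\bv$. It is input-affine, and $K(\bv)$ is stable under its derivations. By Theorem~\ref{thm:exist} it has a quadratization, whose equations involve $\dot\bu$ and $\ddot\bu$.
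\end{remark}

\subsection{The optimal order for accessible systems}\label{ss:lower}

We call~\eqref{eq:sys} \emph{accessible} if the Lie algebra generated by $D_0,\dots,D_r$ spans the tangent space of $\C^m$ at some point of $U$. For an input-affine system, this is the usual Lie rank condition on the drift and the input vector fields. It also holds for every nonzero scalar autonomous equation.

\begin{theorem}\label{thm:complexity}
Every system~\eqref{eq:sys} satisfies $\kappa(\bff)\leqslant2\chi(\bff)^5$. There is an absolute constant $C$ such that every accessible system satisfies
\[
\chi(\bff)\leqslant\bigl(n+r+\kappa(\bff)+1\bigr)^C .
\]
\end{theorem}

Since $\chi(\bff)\geqslant n+r+1$, the dimension of an optimal quadratization of an accessible system is polynomially equivalent to $\chi(\bff)$.

\begin{example}[Accessibility is needed]
The system $\dot x_1=0$, $\dot x_2=\Gamma(x_1)$ is quadratized by $w=\Gamma(x_1)$. The members of a chain generate a finitely generated field that is closed under partial derivatives. Hence $\chi=\infty$ by H\"older's theorem that $\Gamma$ is not differentially algebraic.
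\end{example}

The idea of the proof is that Lie brackets recover all partial derivatives of the new variables from the quadratic system. Arbitrary iterated brackets may be expensive to evaluate, so we first find a spanning family of a special form. The next lemma is a version of the fact that generic inputs make the linearization of an accessible system controllable~\cite{Sontag,Coron}.

Let $\xi_j^{(k)}$, for $0\leqslant j\leqslant r$ and $k\geqslant0$, be indeterminates. On vector fields in $\bz$ whose coefficients also depend on these indeterminates, define
\begin{equation}\label{eq:nabla}
\nabla X=\delta X+\sum_{j=0}^r\xi_j^{(0)}[D_j,X],\qquad \delta=\sum_{j,k}\xi_j^{(k+1)}\frac{\partial}{\partial\xi_j^{(k)}},
\end{equation}
where $\delta$ acts on coefficients.

\begin{lemma}\label{lem:span}
If~\eqref{eq:sys} is accessible, then the $\xi_j^{(k)}$ can be given complex values such that $m$ of the fields $\nabla^iD_j$, with $0\leqslant i<m$ and $0\leqslant j\leqslant r$, are linearly independent on a dense open subset of $U$.
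\end{lemma}

\begin{proof}
Let $\mathbb F$ be the field of rational functions in the $\xi_j^{(k)}$ over $\Mer(U)$. Let $\mathcal E_k\subset\mathbb F^m$ be the $\mathbb F$-span of the $\nabla^iD_j$ with $i\leqslant k$. For $a\in\mathbb F$ we have $\nabla(aX)-a\nabla X\in\mathbb FX$, so $\mathcal E_{k+1}=\mathcal E_k+\nabla\mathcal E_k$. Thus the sequence is constant after its first repetition. Since $\mathcal E_0\neq0$, the space $\mathcal E=\mathcal E_{m-1}$ is stable under $\nabla$.

Write $\partial_{jk}=\partial/\partial\xi_j^{(k)}$. For $k\geqslant m$, this operator annihilates the generators of $\mathcal E$, so it preserves $\mathcal E$. From~\eqref{eq:nabla},
\[
[\partial_{jk},\nabla]=\partial_{j,k-1}\quad(k\geqslant1),\qquad[\partial_{j0},\nabla]=\ad D_j .
\]
By descending induction, $\mathcal E$ is stable under every $\partial_{jk}$, and then under every $\ad D_j$. So $\mathcal E$ contains the Lie algebra generated by the $D_j$, and accessibility gives $\mathcal E=\mathbb F^m$. Hence some $m$ generators have a nonzero determinant. It is a polynomial in the $\xi_j^{(k)}$ with holomorphic coefficients, and we choose values at which it does not vanish identically on $U$.
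\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
The first bound follows from Proposition~\ref{prop:upper}. For the second, we may assume $\kappa(\bff)<\infty$. Let $\bw$ be an optimal quadratization on $U'$. Then $\by=(1,\bz,\bw)$ is a basis of $V$ with $N=n+r+\kappa(\bff)+1\geqslant2$ entries. We have $D_j\by=Q_j(\by)$, where $Q_0,\dots,Q_r$ are vector fields on $\C^N$ of degree at most two. Below, ``polynomial'' means bounded by $N$ to an absolute power.

\emph{Lifting the spanning fields.} Let $Z_1,\dots,Z_m$ be the fields of Lemma~\ref{lem:span}. Replacing each $D_j$ by $Q_j$ in their definition gives polynomial vector fields $\hat Z_1,\dots,\hat Z_m$ on $\C^N$. The map $\by\colon U'\to\C^N$ relates $D_j$ to $Q_j$, and hence it also relates their brackets. Writing $Z$ and $\hat Z$ for the matrices with these columns, we get
\begin{equation}\label{eq:jac}
\frac{\partial\by}{\partial\bz}\,Z=\hat Z(\by).
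\end{equation}
In particular, $Z$ consists of the rows of $\hat Z(\by)$ that correspond to $\bz$.

\emph{Evaluating the lifted fields.} Put
\[
\xi_j(t)=\sum_{k<m}\xi_j^{(k)}\frac{t^k}{k!},\qquad Y_t=\sum_{j=0}^r\xi_j(t)\,Q_j .
\]
For an initial point $\by_0\in\C^N$, let the vector $\Psi(t)$ and the matrix $P(t)$ solve
\begin{equation}\label{eq:flow}
\dot\Psi=Y_t(\Psi),\quad\Psi(0)=\by_0,\qquad\dot P=-P\,Y_t'(\Psi),\quad P(0)=I,
\end{equation}
where $Y_t'$ is the Jacobian matrix. For any time-dependent vector field $X_t$, the chain rule gives
\[
\frac{d}{dt}\bigl(P\,X_t(\Psi)\bigr)=P\,\bigl(\partial_tX_t+[Y_t,X_t]\bigr)(\Psi).
\]
Substituting the $k$th derivative of $\xi_j(t)$ for $\xi_j^{(k)}$ turns $\delta$ into $\partial_t$. So each $\hat Z_l(\by_0)$ is a derivative of order less than $m$, at $t=0$, of some $P\,Q_j(\Psi)$.

System~\eqref{eq:flow} is quadratic in $N+N^2$ unknowns, and its coefficients are polynomials in $t$ of degree less than $m\leqslant N$. Its Taylor coefficients up to order $m$ are obtained from $\by_0$ by the usual recurrence, with polynomially many additions and multiplications. Hence $\hat Z$ is computed by a straight-line program of polynomial length.

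\emph{Building the chain.} Choose $(\ba,\bc)\in U'$ at which $Z$ is invertible. Gaussian elimination, with pivots chosen at this point, inverts $Z$ nearby in $O(m^3)$ operations. By~\eqref{eq:jac}, $\partial\by/\partial\bz=R(\by)$ near $(\ba,\bc)$. Here $R$ is computed by a program of polynomial length with operations $+,-,\times,\div$ and nonvanishing divisors.

Put $\bphi(\bx)=\by(\bx,\bc)$. On a small polydisc around $\ba$, list the following functions in order:
\begin{itemize}
\item the coordinates $\bx$;
\item the functions $w_j(\bx,\bc)$;
\item the members that Example~\ref{ex:elem} associates with the program $R$ evaluated at $\bphi$;
\item all products of two entries of $\bphi$.
\end{itemize}
Each $dw_j(\bx,\bc)$ is a combination of the $dx_i$ whose coefficients are entries of $R(\bphi)$. These entries lie in the span of $1$ and the listed functions. The remaining members satisfy the chain condition by Example~\ref{ex:elem}. So the list is a chain of polynomial length. By Lemma~\ref{lem:input}, it gives a chain representation of $\bff$ with $\rho\leqslant N^4+N$.
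\end{proof}

For polynomial systems, chain complexity reduces to a classical notion. The \emph{circuit size} of a list of polynomials is the smallest number of operations $+,-,\times$ that computes all of them from the variables and complex constants.

\begin{corollary}\label{cor:circuit}
Let $\dot\bx=\ba_0(\bx)+\sum_{j=1}^ru_j\ba_j(\bx)$ be accessible, where the entries of the $\ba_j$ are polynomials of degree at most $d$ with joint circuit size $S$. Then, for an absolute constant $C'$,
\[
\kappa\leqslant2(r+1)^2(n+S)^3\qquad\text{and}\qquad S\leqslant(n+r+\kappa+d+1)^{C'} .
\]
The first bound is achieved by polynomial new variables.
\end{corollary}

\begin{proof}
A circuit gives a polynomial chain of length at most $n+S$, so the first bound follows from Proposition~\ref{prop:upper}.

For the second, take a chain representation of optimal size, with chain $\bg$ of length $s\leqslant\chi$. Each $\ba_j$ is a linear combination of the vectors $\bff(\bx,\bc)$ for $r+1$ affinely independent values of $\bc$. So its entries lie in $\spn(1,\bg)$. Fix a point $\bx_0$ in the domain of $\bg$, and let $\boldsymbol\omega$ be a vector of indeterminates. The series $\boldsymbol\gamma(t)=\bg(\bx_0+t\boldsymbol\omega)$ satisfies
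\[
\dot{\boldsymbol\gamma}=\bigl(I+J(\boldsymbol\gamma)+\dots+J(\boldsymbol\gamma)^{s-1}\bigr)\begin{bmatrix}\boldsymbol\omega\\0\end{bmatrix},\qquad\boldsymbol\gamma(0)=\bg(\bx_0).
\]
Performing $d$ Picard iterations modulo $t^{d+1}$ computes its Taylor coefficients up to order $d$, as polynomials in $\boldsymbol\omega$. This takes a number of operations polynomial in $s$ and $d$. We thereby obtain the coefficients of $\ba_j(\bx_0+t\boldsymbol\omega)$ up to order $d$, and their sum is $\ba_j(\bx_0+\boldsymbol\omega)$. Substitute $\boldsymbol\omega=\bx-\bx_0$ and apply Theorem~\ref{thm:complexity}.
\end{proof}

\section{Algorithms for optimal liftings}\label{sec:alg}

An algorithm needs a finite description of $\bff$ in which identities can be tested.

\begin{definition}[Presentation]
A \emph{presentation} of~\eqref{eq:sys} refers to finitely many functions $\bphi$ in $\Mer(U)$ and consists of
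\begin{enumerate}[label=(\roman*)]
\item polynomials over $\Qb$ that generate the ideal of all polynomial relations over $\C$ among $\bz$ and $\bphi$;
\item rational expressions over $\Qb$, in $\bz$ and $\bphi$, for $\bff$ and for $\partial\bphi/\partial\bz$.
\end{enumerate}
\end{definition}

\begin{example}
Let $\bff$ be rational over $\Qb$ in $\bz$ and in exponentials, sines and cosines of polynomials from $\Qb[\bz]$ without constant term. Write the sines and cosines as exponentials, and let $P_1,\dots,P_k$ be a basis of the additive group generated by all exponents. The functions $\varphi_j=e^{P_j}$ are algebraically independent over $\C(\bz)$, so they give a presentation with no relations. This covers the systems of Theorem~\ref{thm:undec}. For nested elementary functions, finding the relations is the subject of Risch's structure theorem~\cite{Risch} and involves zero tests for constants. This is why we treat the relations as part of the input.
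\end{example}

\begin{theorem}\label{thm:alg}
Given a presentation of~\eqref{eq:sys}, one can do the following.
\begin{enumerate}[label=(\alph*)]
\item Compute $\tau$ and a polynomialization of order at most $\tau+1$.
\item Decide, for any given $\ell$, whether a quadratization of order $\ell$ exists, and if so compute a corresponding quadratic system with coefficients in $\Qb$.
\end{enumerate}
Consequently, $\kappa(\bff)$ and an optimal quadratic system are computable whenever $\kappa(\bff)<\infty$. This holds, in particular, for all presented systems that are autonomous or polynomial in $\bu$.
\end{theorem}

Part~(b) combines two theorems of Seidenberg, on differential fields of characteristic zero with $m$ commuting derivations.
\begin{itemize}
\item \emph{Elimination}~\cite{Sei56}, see also~\cite{McGrail}. Let $\Sigma$ be a finite system of algebraic partial differential equations over $\mathbb Q$ in unknowns $\bw$ and parameters $\bp$. One can compute a Boolean combination $\Sigma^*$ of such equations in $\bp$ alone with the following property. For values of $\bp$ in any differential field, $\Sigma^*$ holds if and only if $\Sigma$ has a solution in some differential extension of that field.
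\item \emph{Embedding}~\cite{Sei58}, see also~\cite{PPR}. Let $F_0\subset\Mer(U)$ be a finitely generated differential field over $\mathbb Q$, and let $F_1$ be a finitely generated differential extension of $F_0$. Then $F_1$ embeds over $F_0$, as a differential field, in $\Mer(U')$ for some domain $U'\subset U$.
\end{itemize}

\begin{algorithm}[Quadratization of a given order]\label{alg:main}\leavevmode

\noindent\textbf{Input:} A presentation of~\eqref{eq:sys} and an integer $\ell\geqslant0$.

\noindent\textbf{Output:} A quadratic system with $\ell$ new variables, or \texttt{nothing} if none exists.
\begin{enumerate}[label=\textbf{(Step \arabic*)},leftmargin=*]
\item Let $\bq,\bq_0$ be quadratic and $\mathbf l_1,\dots,\mathbf l_r$ affine polynomial vectors in $(\bz,\bw)$, with undetermined coefficients $\bc$. Form the system
\[
\Sigma:\qquad\bff=\bq(\bz,\bw),\qquad\frac{\partial\bw}{\partial\bx}\,\bff=\bq_0(\bz,\bw),\qquad\frac{\partial\bw}{\partial u_j}=\mathbf l_j(\bz,\bw)\quad(1\leqslant j\leqslant r).
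\]
\item Eliminate $\bw$, treating $\bz,\bff,\bc$ as parameters, to obtain $\Sigma^*$.
\item In $\Sigma^*$, set all derivatives of $\bc$ to zero. Express $\bz$, $\bff$ and their derivatives through the presentation, and clear denominators.
\item Reduce each equation modulo a Gr\"obner basis of the relations. Replace it by the vanishing of all its coefficients with respect to $(\bz,\bphi)$. This defines a constructible set $\mathcal C$ of values of $\bc$.
\item If $\mathcal C$ is empty, \textbf{return} \texttt{nothing}. Otherwise, choose a point of $\mathcal C$ over $\Qb$ and \textbf{return} the system $\dot\bx=\bq$, $\dot\bw=\bq_0+\sum_j\dot u_j\mathbf l_j$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
(a) Let $F_0=\Qb(\bz)$. Obtain $F_{i+1}$ from $F_i$ by adjoining the images of its generators under $D_0,\dots,D_r$. All these fields lie in $\Qb(\bz,\bphi)$, so some $F_{i+1}$ is algebraic over $F_i$. By the argument in~\eqref{eq:algder}, this $F_{i+1}$ is stable, and hence it generates $K$ over $\C$. By~(i), the fields $\Qb(\bz,\bphi)$ and $\C$ are linearly disjoint over $\Qb$. So $\tau$ is the transcendence degree of $F_{i+1}$ over $\Qb(\bz)$. Transcendence bases, primitive elements and minimal polynomials are computable with Gr\"obner bases. Thus the proof of Lemma~\ref{lem:one} can be carried out over $\Qb$.

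(b) By Lemma~\ref{lem:reform}, the quadratizations of order $\ell$ are the local holomorphic solutions of $\Sigma$ for complex values of $\bc$. Fix such a value. If $\Sigma$ has a holomorphic solution on some $U'$, then $\Sigma^*$ holds in $\Mer(U')$, and hence in $\Mer(U)$. Conversely, suppose that $\Sigma^*$ holds. Then $\Sigma$ has a solution in an extension of the differential field generated by $\bz,\bff,\bc$. The embedding theorem makes this solution meromorphic on a subdomain, and we shrink the subdomain to avoid poles.

By~(i), the standard monomials in $(\bz,\bphi)$ are linearly independent over $\C$ as functions. So $\Sigma^*$ holds at a complex $\bc$ if and only if $\bc\in\mathcal C$. The set $\mathcal C$ is constructible over $\Qb$. One can therefore test whether it is empty and, if not, find an algebraic point in it.

Finally, run Algorithm~\ref{alg:main} for $\ell=0,1,2,\dots$ until it succeeds. A presented system has $\tau<\infty$, so the last claim follows from Theorem~\ref{thm:exist}.
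\end{proof}

The algorithm describes the new variables implicitly, as a solution of $\Sigma$, and we make no claim about its running time. It also applies to polynomial systems, where it optimizes over all local analytic variables.

The contrast with Theorem~\ref{thm:undec} comes from the degree. Algorithm~\ref{alg:main} works for any fixed bound on the degree of the lifted system. For optimal polynomializations of the systems~\eqref{eq:undec}, there is consequently no computable bound on that degree.

\section{Applications}\label{sec:app}

For the two models below we use a simple observation. Let $B$ be a polynomial ring, $D$ a derivation of $B$, and $y$ one of its variables. For nonzero $a\in\Frac B$, the quotient $Da/a$ has at most a simple pole along $y=0$. This follows by writing $a=y^eb/c$ with $b,c\in B$ not divisible by $y$.

\subsection{Tubular reactor model}

The discretized reactor of~\cite[Section~6.1.2]{BIPK} has concentrations $\psi_i$ and temperatures $\theta_i$ at $k$ grid points. With $w_i=e^{\gamma-\gamma/\theta_i}$, it reads
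\[
\dot{\boldsymbol\psi}=\mathbf A_\psi\boldsymbol\psi+\mathbf b_\psi-\mathcal D\,\boldsymbol\psi\odot\bw,\qquad
\dot\btheta=\mathbf A_\theta\btheta+\mathbf b_\theta+\mathbf b\,u+\mathcal{BD}\,\boldsymbol\psi\odot\bw ,
\]
where $\odot$ is the entrywise product. We assume $\mathcal D\neq0$, $\gamma\neq0$ and $\mathbf b\neq0$. The polynomialization in~\cite{KW} has order $3k$. We show that the optimal order is exactly $k+1$.

We have $K=\C(\boldsymbol\psi,\btheta,u,\bw)$, so $\tau=k$. The $w_i$ together with $1/(\theta_1\cdots\theta_k)$ form a polynomialization. Suppose that order $k$ were possible, with polynomial ring $B$. Since $D_0w_i/w_i=\gamma(D_0\theta_i)/\theta_i^2$, the observation gives $D_0\theta_i\in\theta_iB$. Applying $\partial/\partial u$ gives $b_i\in\theta_iB$ for every $i$, which contradicts $\mathbf b\neq0$.

\subsection{Combustion model}

In the model of~\cite[Section~6.2]{BIPK}, the derivatives of the four states are $-A\varphi$, $-2A\varphi$, $A\varphi$ and $2A\varphi$, where
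\[
\varphi=e^{-E/(Ru)}x_1^{0.2}x_2^{1.3}
\]
and $A,E,R$ are nonzero constants. Here $K=\C(\bx,u,\varphi)$ and $\tau=1$. The two variables $\varphi$ and $1/(ux_1x_2)$ form a polynomialization. It is optimal, because $D_1\varphi/\varphi=E/(Ru^2)$ has a double pole.

The function $\varphi$ is not an exponential polynomial in $u$. By Theorem~\ref{thm:exist}, no analytic variables $\bw(\bx,u)$ give a quadratic system in which only $u$ and $\dot u$ appear. The use of $\ddot u$ in~\cite{BIPK} is thus an instance of Remark~\ref{rem:second}.

\subsection{Determinant and permanent}

For a nonzero polynomial $F$ in the entries of a $k\times k$ matrix, consider the accessible system
\[
\dot x_{ij}=u_{ij}\quad(1\leqslant i,j\leqslant k),\qquad\dot y=F(\bx).
\]
Let $F$ be the determinant. Although $F$ has $k!$ terms, it has circuits of polynomial size~\cite{Berk}. By Corollary~\ref{cor:circuit}, the system has a quadratization by polynomial variables of order polynomial in $k$.

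Now let $F$ be the permanent. By Corollary~\ref{cor:circuit} and Valiant's completeness theorem~\cite{Valiant}, the system has quadratizations of order polynomial in $k$ if and only if $\mathrm{VP}=\mathrm{VNP}$ over $\C$. This holds whether the new variables are required to be polynomial or are allowed to be arbitrary analytic functions.

\section{Conclusions and outlook}\label{sec:concl}

We studied the optimal orders of polynomialization and quadratization over all local analytic variables. The first is a transcendence degree up to one variable, and that variable cannot be decided algorithmically. The second, when finite, is computable from a presentation. For accessible systems it is governed, up to a polynomial, by the complexity of evaluating the right-hand side.

Several questions remain. First, we do not know how much the optimal orders can grow if the new variables must be analytic on a prescribed domain. Second, Algorithm~\ref{alg:main} works over $\C$. A real version would have to decide sign conditions on the functions of the presentation. Third, the order in Corollary~\ref{cor:fast} is cubic in the length of the program, while the transcendence degree gives only a linear lower bound. Closing this gap would be of direct use for model reduction.

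\end{document}
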